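# THE COST OF A TREE STRUCTURE IN OPTIMIZED ORTHONORMAL REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much decorrelation is lost when a stationary process is analyzed by a wavelet packet tree of depth $J$ instead of the best orthonormal filter bank with $2^J$ channels. The filters may have any length and may vary from node to node. For every positive spectral density, a single tree achieves half of the optimal gain for all additive convex criteria of the subband variances at once. For this simultaneous guarantee, the constant $1/2$ is best possible at every depth $J\ge2$. The cascade of optimal two-channel banks guarantees exactly $2^{1-J}$, and it dominates every tree with one filter bank per level. We also characterize the sets of ranks at which a tree can always achieve optimal energy compaction.

## 1. INTRODUCTION

Let $(y_n)_{n\in\mathbb Z}$ be a real, zero-mean, second-order stationary process with variance $\sigma^2$. We make the following assumption throughout:

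**A.** The process has a spectral density $S$, which is positive almost everywhere.

The process is analyzed by a real orthonormal filter bank with $M=2^J$ channels, $J\ge1$, each decimated by $M$. The subband variances form a vector $\mathbf v$ whose mean is $\sigma^2$. For a convex function $f$ on $(0,\infty)$, the *gain* of the bank is

$$\Gamma_f(\mathbf v)\triangleq\frac1M\sum_n f(v_n)-f(\sigma^2).\tag{1}$$

When $f$ is strictly convex, this is the increase per sample of the additive *semicontrast* of Moreau and Pesquet [9]. The choice $f=-\log$ gives the logarithm of the coding gain, and $f(z)=z\log z$ gives Watanabe's criterion [14].

The best bank is known. Let $\Omega=(0,\pi/M)$, and let $\langle\cdot\rangle$ denote the mean over $\Omega$. Arrange the aliased values of $S$ in an array $\mathbf s(\omega)$ indexed by the cube $\{0,1\}^J$:

$$s_b(\omega)\triangleq S\Big(\omega+\pi\sum_{i=0}^{J-1}b_i2^{-i}\Big).$$

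These frequencies and their opposites cover the circle once, up to finitely many points. Hence any positive integrable array on $\Omega$ defines a density $S$. Write $s_{(0)}\ge\dots\ge s_{(M-1)}$ for the sorted entries, and set

$$\lambda_r\triangleq\langle s_{(r)}\rangle,\qquad \Lambda_k\triangleq\lambda_0+\dots+\lambda_{k-1}.$$

The *principal component filter bank* has variance vector $\boldsymbol\lambda$. For any orthonormal $M$-channel bank, the sum $V_k$ of the $k$ largest variances satisfies $V_k\le\Lambda_k$. Consequently $\Gamma_f(\mathbf v)\le\Gamma_f(\boldsymbol\lambda)$ for every convex $f$ [2, 11, 12, 13].

In [9], the search is restricted to trees of two-channel banks, and the full tree is found to be asymptotically best within any *given* dictionary. We ask what the restriction to trees itself costs, once the filters of the dictionary are chosen freely. It is known that trees can be suboptimal [1, 8], and that designing a tree greedily from the root is suboptimal [5]. To our knowledge, no guarantee independent of the depth has been given.

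Section 2 turns the question into a routing problem. Section 3 gives the sharp constant $1/2$ and the cases of exact optimality. Section 4 treats the usual designs. All comparisons are made at an equal number of channels, and the worst-case spectra depend on $J$.

## 2. TREES AND ROUTINGS

### 2.1. Three classes of trees

The nodes of a tree are indexed by binary words $w$. Each word of length less than $J$ carries a real orthonormal two-channel bank $(G_{w0},G_{w1})$. The function $p_w=|G_{w0}|^2/2$ satisfies

$$0\le p_w\le1,\qquad p_w(-\theta)=p_w(\theta),\qquad p_w(\theta)+p_w(\theta+\pi)=1.\tag{2}$$

Conversely, every measurable solution of (2) arises from such a bank. Take $G_{w0}=\sqrt{2p_w}$ and $G_{w1}(\theta)=e^{-i\theta}\overline{G_{w0}(\theta+\pi)}$.

The spectral density at the root is $S$, and those at the other nodes are given by

$$\begin{aligned}S_{w0}(2\theta)&=p_w(\theta)S_w(\theta)+(1-p_w(\theta))S_w(\theta+\pi),\\ S_{w1}(2\theta)&=(1-p_w(\theta))S_w(\theta)+p_w(\theta)S_w(\theta+\pi).\end{aligned}\tag{3}$$

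**Definition 1** A *tree* is any choice of the functions $p_w$. It is a *level tree* if $p_w$ depends only on the length of $w$. It is the *greedy tree* if $p_w(\theta)$ equals $1$, $1/2$ or $0$ according as $S_w(\theta)$ is larger than, equal to or smaller than $S_w(\theta+\pi)$.

Level trees are the nonstationary wavelet packets of [9], and they include ordinary wavelet packets. The greedy tree uses at each node the principal component two-channel bank for the input of that node.

### 2.2. Reduction to routings

An *edge of direction $j$* is a pair of points of the cube which differ only in $b_j$.

**Definition 2** A *routing* $R$ permutes an array in stages $j=0,\dots,J-1$. At stage $j$, the two entries on each edge of direction $j$ are either exchanged or left in place. It is a *level routing* if the decision at stage $j$ depends on the edge only through $(b_{j+1},\dots,b_{J-1})$.

A routing is thus one pass through a butterfly network. The final positions are called *leaves*. After stage $0$, the two *halves* $b_0=0$ and $b_0=1$ are separate networks of depth $J-1$.

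**Proposition 1**

(i) For every measurable family of routings $R_\omega$, some tree has $\mathbf v=\langle R_\omega\mathbf s(\omega)\rangle$.

(ii) For every tree, there are random routings $R_\omega$ such that $\mathbf v=\langle\mathsf E\,R_\omega\mathbf s(\omega)\rangle$.

(iii) The variance vector of every tree is a limit of variance vectors of trees with finite impulse response (FIR) filters and $p_w(0)=1$.

The same statements hold for level trees and level routings.

*Proof.* For $0\le j\le J$, consider the array

$$a^j_b(\omega)=S_{b_0\dots b_{j-1}}\Big(2^j\omega+\pi\sum_{i\ge j}b_i2^{j-i}\Big).$$

Then $\mathbf a^0=\mathbf s$ and $\langle\mathbf a^J\rangle=\mathbf v$. By (3), we pass from $\mathbf a^j$ to $\mathbf a^{j+1}$ by applying, on each edge of direction $j$, the matrix

$$\begin{pmatrix}p&1-p\\1-p&p\end{pmatrix},\qquad p=p_{b_0\dots b_{j-1}}(\theta),\quad \theta=2^j\omega+\pi\sum_{i>j}b_i2^{j-i}.$$

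As $(\omega,b_{j+1},\dots,b_{J-1})$ varies, the points $\pm\theta$ and $\pm\theta+\pi$ cover the circle once, up to finitely many points. Therefore (2) allows the numbers $p\in[0,1]$ to be prescribed in any measurable way. Choosing them in $\{0,1\}$ gives (i).

For (ii), perform each exchange with probability $1-p$, independently from one stage to another. For a level tree, use a common draw for all values of $b_0\dots b_{j-1}$.

For (iii), let $\tilde p$ be the Fejér mean of order $L$ of $p_w$, and let $\phi(\theta)=\cos^{2L}(\theta/2)$. The trigonometric polynomial

$$\phi+\big(1-\phi-\phi(\cdot+\pi)\big)\tilde p$$

satisfies (2) and equals $1$ at $0$. By the Fejér–Riesz theorem it comes from a real FIR bank. It tends to $p_w$ almost everywhere as $L\to\infty$, so the variances converge by dominated convergence. ∎

Our constructions use the basic step of the classical looping algorithm for rearrangeable networks [10].

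**Lemma 1** Let the $M$ entries of an array be grouped in pairs in any way. Stage $0$ can be set so that the two members of each pair go to different halves, and one prescribed entry goes to the half $b_0=0$.

*Proof.* The given pairs and the edges of direction $0$ are two perfect matchings. Their union consists of cycles of even length, a repeated pair counting as a cycle of length two. Along each cycle, assign the entries alternately to the two halves, starting from the prescribed entry if it is present. ∎

## 3. OPTIMIZED TREES

### 3.1. Half of the optimal gain

Number the leaves by $n=\sum_jb_j2^j$. The greedy tree makes the two outputs of each node as unequal as possible. The tree constructed below instead interlaces their aliased spectral values.

**Proposition 2**

(i) For every $J$ and $S$, there is a tree such that

$$v_n\ge\lambda_{2n},\qquad v_{M-1-n}\le\lambda_{M-1-2n},\qquad 0\le n<M/2.\tag{4}$$

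This tree satisfies

$$\Gamma_f(\mathbf v)\ge\tfrac12\,\Gamma_f(\boldsymbol\lambda)\quad\text{for every convex }f.\tag{5}$$

(ii) For every $J\ge2$ and $c>1/2$, there is a density $S$ for which no tree satisfies $\Gamma_f(\mathbf v)\ge c\,\Gamma_f(\boldsymbol\lambda)$ for all strictly convex $f$.

*Proof.* (i) Give the entries of an array the ranks $0,\dots,M-1$ in decreasing order of value, breaking ties by position. We claim that some routing brings to each leaf $n$ an entry whose rank $r$ satisfies

$$2n-M+1\le r\le2n.\tag{6}$$

This is clear for $M=1$. For $M\ge2$, apply Lemma 1 to the pairs of ranks

$$\{1,2\},\ \{3,4\},\ \dots,\ \{M-3,M-2\},\ \{M-1,0\},$$

sending rank $0$ to the half $b_0=0$. Rank $M-1$ then goes to the other half. The entry which has rank $i$ *within* the half $b_0$ has an original rank $r$ with

$$2i+2b_0-1\le r\le2i+2b_0.$$

Write $n=b_0+2n'$ and route each half by induction, so that $2n'-M/2+1\le i\le2n'$. Then

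$$r\le4n'+2b_0=2n,\qquad r\ge4n'-M+2+2b_0-1=2n-M+1.$$

This proves (6). The routing depends on $\omega$ only through the ranking, so it is measurable. Proposition 1(i) now gives (4).

Subtract from $f$ a supporting line at $\sigma^2$. The remainder can be written as $g_++g_-$, where both terms are nonnegative, $g_+$ is nondecreasing and $g_-$ is nonincreasing. Since $\mathbf v$ has mean $\sigma^2$,

$$M\,\Gamma_f(\mathbf v)=\sum_ng_+(v_n)+\sum_ng_-(v_n),\tag{7}$$

and the same identity holds for $\boldsymbol\lambda$. By (4),

$$\sum_ng_+(v_n)\ge\sum_{n<M/2}g_+(\lambda_{2n})\ge\frac12\sum_rg_+(\lambda_r).$$

The second inequality in (4) treats $g_-$ in the same way, and (5) follows.

(ii) Let $0<\eta\le1$. For every $\omega$, let the array contain the values $3+\eta$, $3$ and $1$ once each, all other entries being $2$. Then $2<\sigma^2\le5/2$. Divide $\Omega$ into three equal intervals. On these intervals, place on a common edge of direction $0$ the following pairs, respectively:

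$$\{3+\eta,\,1\},\qquad\{3+\eta,\,3\},\qquad\{3,\,1\}.$$

Suppose that a tree satisfies the inequality for all strictly convex $f$. It then does so for all convex $f$, as is seen by adding $\varepsilon z^2$ and letting $\varepsilon\to0$. Take $f(z)=(z-t)_+$ with $t\uparrow3+\eta$, and $f(z)=(t-z)_+$ with $t\downarrow1$. We find that one leaf has variance $3+\eta$ and another has variance $1$.

In the representation of Proposition 1(ii), with $\omega$ uniform on $\Omega$, these two leaves receive the entries $3+\eta$ and $1$ almost surely. The first interval shows that they lie in different halves. The entry $3$ must therefore go to one half on the second interval and to the other half on the third. No leaf receives it with probability greater than $2/3$.

Hence all variances except $3+\eta$ are at most $8/3$. For $f(z)=(z-8/3)_+$, we obtain

$$\frac{\Gamma_f(\mathbf v)}{\Gamma_f(\boldsymbol\lambda)}=\frac{1/3+\eta}{2/3+\eta}.$$

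This is smaller than $c$ if $\eta$ is chosen small enough. ∎

In particular, some tree always achieves at least half of the optimal coding gain, measured in decibels. Once the entries are ranked, the construction takes $O(M\log M)$ operations per frequency. By Proposition 1(iii), FIR trees approach the same gain for each $f$, but we give no bound on their length.

Part (ii) concerns one tree serving all criteria. We do not determine the best constant for a single prescribed $f$.

### 3.2. Exact energy compaction

**Definition 3** A set $K\subset\{1,\dots,M-1\}$ is *attainable* if, for every $S$, some tree satisfies $V_k=\Lambda_k$ for all $k\in K$.

A butterfly network can pack any $k$ entries into $k$ fixed outputs [6]; see [3] for related results. By Proposition 1, every single rank is therefore attainable. For several ranks there is an arithmetic criterion, in which $\operatorname{frac}$ denotes the fractional part.

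**Proposition 3** Let $K=\{k_1<\dots<k_{q-1}\}$. Put $k_0=0$, $k_q=M$ and $d_i=k_i-k_{i-1}$, and define

$$c_j\triangleq\sum_{i=1}^q\operatorname{frac}(d_i/2^j),\qquad c'_j\triangleq\sum_{i=1}^q\operatorname{frac}(-d_i/2^j).$$

Then $K$ is attainable if and only if

$$\min(c_j,c'_j)\le1\quad\text{for } j=1,\dots,J.\tag{8}$$

*Proof.* A *coloring of type* $\mathbf d$ gives color $i$ to exactly $d_i$ points of the cube, where $d_i=0$ is allowed. Call $\mathbf d$ *universal* if there is one coloring of the leaves to which every input coloring of type $\mathbf d$ can be routed.

*Step 1: $K$ is attainable if and only if $\mathbf d$ is universal.*

Suppose that $\mathbf d$ is universal. At each $\omega$, give color $i$ to the ranks $k_{i-1},\dots,k_i-1$, and route to the fixed coloring of the leaves. The leaves of colors $1,\dots,i$ then have total variance $\Lambda_{k_i}$. Since $V_{k_i}\le\Lambda_{k_i}$, equality holds.

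Conversely, choose any $z_1>\dots>z_q>0$. Divide $\Omega$ into intervals, one for each input coloring of type $\mathbf d$, and give the value $z_i$ to color $i$. Call the resulting $S$ a *test density*.

Suppose that a tree satisfies $V_k=\Lambda_k$ on $K$ for this density. Sort its leaves by decreasing variance and color them in blocks of sizes $d_1,\dots,d_q$. Under any routing, the first $k_i$ leaves receive a total of at most $\Lambda_{k_i}$. Equality holds only if they receive exactly the entries of colors $1,\dots,i$. The random routings of Proposition 1(ii) thus respect the colors almost surely, on every interval. Hence $\mathbf d$ is universal.

*Step 2: a recursion.*

Consider an integer vector $\mathbf d$ with even sum. If it has no odd entry, call $\mathbf d/2$ its *child*. If it has exactly two odd entries, at indices $a$ and $a'$, call the vectors $(\mathbf d\pm(\mathbf e_a-\mathbf e_{a'}))/2$ its children. Here $\mathbf e_i$ is the $i$-th unit vector. We show that, for $M\ge2$,

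> $\mathbf d$ is universal if and only if it has at most two odd entries and its children are universal.

For sufficiency, pair the entries within each color. If one entry of color $a$ and one of color $a'$ remain, pair them together. Apply Lemma 1, sending the remaining entry of color $a$ to the half $b_0=0$. The two halves receive fixed types, which are the children of $\mathbf d$. Each half can then be routed to a fixed coloring.

For necessity, let $\mathbf d^0$ and $\mathbf d^1$ be the types of the fixed leaf coloring on the two halves. The number of colors with odd $d_i$ is even. Pair these colors in any way. Choose an input in which every edge of direction $0$ is monochromatic, except for one mixed edge for each such pair.

Routing this input shows that $d_i^0-d_i^1=0$ when $d_i$ is even. When $d_i$ is odd, the difference is $\pm1$, with opposite signs for paired colors. If there were four or more odd colors, two would have the same sign, and pairing those two would give a contradiction. So there are at most two, and $\mathbf d^0,\mathbf d^1$ are the children of $\mathbf d$.

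Now take any coloring of type $\mathbf d^\epsilon$ of the half $b_0=\epsilon$, and copy it to the other half. If $2\mathbf d^\epsilon=\mathbf d+\mathbf e_a-\mathbf e_{a'}$, change one copied entry from color $a$ to color $a'$. The resulting input has type $\mathbf d$. The only way for stage $0$ to deliver type $\mathbf d^\epsilon$ to the half $b_0=\epsilon$ is to deliver the coloring we started from. That coloring can therefore be routed to the fixed one, and $\mathbf d^\epsilon$ is universal.

*Step 3: solving the recursion.*

Let $\mathcal B_j$ be the set of vectors obtained from $\mathbf d/2^j$ by rounding each noninteger entry up or down while preserving the sum. The numbers $c_j$ and $c'_j$ are integers, and they count the entries rounded up and down, respectively. Write $(C_j)$ for the condition $\min(c_j,c'_j)\le1$. We claim the following.

> Suppose that $j<J$ and $(C_j)$ holds. Then $(C_{j+1})$ holds if and only if every vector of $\mathcal B_j$ has at most two odd entries. In that case, the children of these vectors form $\mathcal B_{j+1}$.

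We prove this for any integer vector $\mathbf d$ whose sum is divisible by $2^{j+1}$. Replacing $\mathbf d$ by $-\mathbf d$ exchanges $c_j$ and $c'_j$, so we may assume $c_j\le1$.

Let $\mathbf x=\lfloor\mathbf d/2^j\rfloor$ and $\mathbf h=\lfloor\mathbf x/2\rfloor$. Let $F$ be the set of indices at which $\mathbf d/2^j$ is not an integer, and $O$ the set at which $\mathbf x$ is odd. The noninteger entries of $\mathbf d/2^{j+1}$ are indexed by $F\cup O$, and

$$c_{j+1}=\frac{|O|+c_j}2,\qquad c'_{j+1}=|F\setminus O|+\frac{|O|-c_j}2.\tag{9}$$

If $c_j=0$, then $F$ is empty and $\mathcal B_j=\{\mathbf x\}$. Both conditions in the claim read $|O|\le2$, and the children of $\mathbf x$ are then the vectors of $\mathcal B_{j+1}$.

If $c_j=1$, then $|F|\ge2$, $|O|$ is odd, and $\mathcal B_j=\{\mathbf x+\mathbf e_i:i\in F\}$. The odd entries of $\mathbf x+\mathbf e_i$ are indexed by the symmetric difference $O\triangle\{i\}$. These sets all have at most two elements exactly when

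$$|O|=1,\qquad\text{or}\qquad |O|=3\ \text{ and }\ F\subset O.$$

By (9), this is also exactly when $(C_{j+1})$ holds.

If $|O|=1$, the children are the vectors $\mathbf h+\mathbf e_i$ with $i\in F\cup O$. If $|O|=3$, they are the vectors $\mathbf h+\mathbf e_i+\mathbf e_a$ with $i\in F$ and $a\in O\setminus\{i\}$. Since $|F|\ge2$, every two-element subset of $O$ occurs as $\{i,a\}$. In both cases the children form $\mathcal B_{j+1}$, and the claim is proved.

Finally, $(C_0)$ holds and $\mathcal B_0=\{\mathbf d\}$. If $\mathbf d$ is universal, Step 2 and the claim show, by induction on $j$, that $(C_j)$ holds and that all vectors of $\mathcal B_j$ are universal. Conversely, suppose that (8) holds. The set $\mathcal B_J$ consists of unit vectors, which are universal at depth zero. Descending induction then shows that $\mathbf d$ is universal. ∎

Three cases of (8) will be used below.

- *Any two ranks are attainable*, because $c_j$ and $c'_j$ are integers whose sum is at most $q\le3$.
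- *The ranks $1,2,4,\dots,M/2$ are attainable together*, because every $c_j$ with $j\ge1$ then equals $1$.
- *The ranks $M/4,M/2,3M/4$ are not attainable together* for $J\ge2$, because $c_{J-1}=c'_{J-1}=2$.

We can now identify the criteria for which the tree structure costs nothing.

**Proposition 4** Let $J\ge2$ and let $f$ be convex. The supremum of $\Gamma_f$ over trees equals $\Gamma_f(\boldsymbol\lambda)$ for every $S$ if and only if $f$ is piecewise affine with at most two breakpoints.

*Proof.* We have $\sum_n(v_n-t)_+=\max_{0\le k\le M}(V_k-kt)$. Regarding $f''$ as a positive measure, we obtain

$$M\big(\Gamma_f(\boldsymbol\lambda)-\Gamma_f(\mathbf v)\big)=\int\Big[\max_k(\Lambda_k-kt)-\max_k(V_k-kt)\Big]f''(dt).$$

The integrand is continuous, nonnegative and compactly supported in $(0,\infty)$.

If $f''$ is carried by at most two points, choose at each of them a rank maximizing $\Lambda_k-kt$. The ranks $0$ and $M$ impose no condition, and any two others are attainable. So some tree makes the integral vanish.

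Otherwise, the support of $f''$ contains three points $t_1>t_2>t_3$. Take the test density for $K=\{M/4,M/2,3M/4\}$, with $z_i>t_i>z_{i+1}$. By Proposition 1, the variance vectors of trees lie in the convex hull of the finitely many obtained with one routing per interval. Since $\Gamma_f$ is convex, its supremum is attained.

If this supremum equaled $\Gamma_f(\boldsymbol\lambda)$, the integrand would vanish at each $t_i$. The unique maximizer of $\Lambda_k-kt_i$ is $k=iM/4$, so $V_k=\Lambda_k$ would hold on $K$. By Step 1 above, $K$ would be attainable, which it is not. ∎

## 4. APPLICATIONS TO THE USUAL DESIGNS

### 4.1. Greedy trees and level trees

At each stage, the greedy tree places the larger entry of each edge at $b_j=0$. Denote by $\mathcal G$ the resulting map on arrays, so that the variance vector is $\mathbf v^{\rm g}=\langle\mathcal G\mathbf s\rangle$. This is the butterfly tournament, which approximately sorts most inputs [7]. In the worst case, it keeps only an exponentially small share of the gain.

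**Proposition 5**

(i) For every $S$, every level tree and every convex $f$, we have $\Gamma_f(\mathbf v)\le\Gamma_f(\mathbf v^{\rm g})$.

(ii) For every $S$ and every convex $f$, we have $\Gamma_f(\mathbf v^{\rm g})\ge2^{1-J}\,\Gamma_f(\boldsymbol\lambda)$. The constant is best possible, even for the single criterion $f=-\log$.

*Proof.* (i) We first show that $\mathcal GR=\mathcal G$ for every level routing $R$. The map $\mathcal G$ applies the greedy map of depth $J-1$ to each of the faces $b_{J-1}=0$ and $b_{J-1}=1$. It then takes the entrywise maximum and minimum of the two results. A level routing applies a level routing to each face, and then either exchanges the two faces or does nothing. The identity follows by induction.

Next, let $\mathbf X$ be a positive integrable random array. On an edge with entries $X,X'$, a greedy stage replaces the means $(\mathsf EX,\mathsf EX')$ by

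$$\big(\mathsf E\max(X,X'),\ \mathsf E\min(X,X')\big).$$

This preserves their sum and does not decrease their distance. By convexity, $\Gamma_f(\mathsf E\mathbf X)\le\Gamma_f(\mathsf E\,\mathcal G\mathbf X)$. Apply this to $\mathbf X=R_\omega\mathbf s(\omega)$ from Proposition 1(ii), with $\omega$ uniform. Since $\mathcal G\mathbf X=\mathcal G\mathbf s(\omega)$, we obtain (i).

(ii) Sorting along one direction preserves monotonicity along the others [4], because the maximum and minimum are monotone functions. Hence $\mathcal G\mathbf s$ is nonincreasing in every coordinate.

The leaf $00\dots0$ therefore receives $s_{(0)}$. The leaf $10\dots0$ receives the largest of $M/2$ entries, which is at least $s_{(M/2)}$. In the notation of (7),

$$\sum_ng_+(v_n^{\rm g})\ge g_+(\lambda_0)+g_+(\lambda_{M/2})\ge\frac2M\sum_rg_+(\lambda_r).$$

The leaves $11\dots1$ and $01\dots1$ give the same bound for $g_-$.

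For sharpness, divide $\Omega$ into $J$ equal intervals, numbered from $0$. On interval $i$, let $s_b=1$ if $b_i=0$ and $s_b=\delta\in(0,1)$ otherwise. These arrays are fixed by $\mathcal G$. The leaf $11\dots1$ has variance $\delta$, and all other variances lie in $[1/J,1]$. In contrast, half of the entries of $\boldsymbol\lambda$ equal $\delta$ and the others equal $1$. As $\delta\to0$,

$$\Gamma_{-\log}(\mathbf v^{\rm g})=\frac1M\log\frac1\delta+O(1),\qquad \Gamma_{-\log}(\boldsymbol\lambda)=\frac12\log\frac1\delta+O(1).$$

The ratio tends to $2/M$. ∎

In the last example, a tree attaining the rank $M/2$ has the same variances as the principal component bank. The whole loss there comes from the greedy choice of the filters.

### 4.2. Use of the entropy criterion

For a nonzero nonnegative vector $\mathbf a$, let $\mathcal E(\mathbf a)$ be the Shannon entropy, in nats, of $\mathbf a$ normalized to unit sum. For $f(z)=z\log z$,

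$$\Gamma_f(\mathbf v)=\sigma^2\big(\log M-\mathcal E(\mathbf v)\big).$$

The loss of a bank is thus measured by its *excess entropy* $\mathcal E(\mathbf v)-\mathcal E(\boldsymbol\lambda)$.

**Proposition 6** Let $J\ge1$.

(i) For every $S$, some tree has excess entropy at most $0.28$.

(ii) For every $S$, the greedy tree and some level tree have excess entropy at most $J\log(5/4)$.

(iii) For some $S$, the greedy tree and all level trees have excess entropy at least $J\log(5/4)-4$.

*Proof.* We write $D(\cdot\|\cdot)$ for the relative entropy.

(i) Take a tree attaining the ranks $1,2,4,\dots,M/2$. Let $P$ be the normalized vector $\boldsymbol\lambda$. Let $\bar P$ be obtained by averaging $P$ on each of the blocks $\{0\},\{1\},\{2,3\},\{4,\dots,7\},\dots$ The sorted and normalized vector $\mathbf v$ has the same block sums as $P$, so its entropy is at most $\mathcal E(\bar P)$. The excess is therefore at most

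$$\mathcal E(\bar P)-\mathcal E(P)=D(P\|\bar P).$$

This is a convex function of $P$. Since $P$ is nonincreasing, it is a mixture of uniform laws on sets $\{0,\dots,k-1\}$. For such a law, with $k=(1+t)2^m$ and $0\le t<1$, the relative entropy is $t\log(1/t)/(1+t)$. This is at most $0.28$, because

$$\max_{t>0}\big(t\log(1/t)-0.28\,t\big)=e^{-1.28}<0.28.$$

(ii) By Proposition 5(i), it suffices to construct a level tree. At stage $j$, for each value of $(b_{j+1},\dots,b_{J-1})$, compare the total of the entries with $b_j=1$ to the total of those with $b_j=0$. Exchange the two subcubes if the first total is larger. Later stages move each such pair of subcubes as a whole. The normalized output $P_\omega$, viewed as a law on the cube, therefore satisfies

$$P_\omega(b_j=1\mid b_{j+1},\dots,b_{J-1})\le1/2.$$

Let $Q$ be the law of $J$ independent Bernoulli$(1/5)$ variables. The relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(1/5)$ is convex in $x$, and it equals $\log(5/4)$ at both $x=0$ and $x=1/2$. This is the usual computation of the capacity of the Z-channel. The chain rule gives $D(P_\omega\|Q)\le J\log(5/4)$.

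Let $\langle\cdot\rangle_*$ denote the mean over $\Omega$ with weight proportional to $\sum_bs_b(\omega)$. The normalized vector $\mathbf v$ is $\langle P_\omega\rangle_*$, and the normalized vector $\boldsymbol\lambda$ is the same mean of the sorted vectors $P_\omega$. Gibbs' inequality and the concavity of entropy yield

$$\mathcal E(\mathbf v)\le-\sum_b\langle P_\omega(b)\rangle_*\log Q(b)=\big\langle\mathcal E(P_\omega)+D(P_\omega\|Q)\big\rangle_*\le\mathcal E(\boldsymbol\lambda)+J\log\tfrac54.$$

(iii) By Proposition 5(i), it suffices to treat the greedy tree. Let $m=\lceil2J/5\rceil$. Divide $\Omega$ into equal intervals indexed by the $m$-element subsets $I$ of $\{0,\dots,J-1\}$. On interval $I$, let $s_b=1$ if $b$ vanishes outside $I$, and $s_b=\delta\in(0,1)$ otherwise. These arrays are fixed by $\mathcal G$.

As $\delta\to0$, the entropy $\mathcal E(\boldsymbol\lambda)$ tends to $m\log2$. The normalized vector $\mathbf v^{\rm g}$ tends to the average $P$ of the uniform laws $P_I$ on these subcubes. Each $P_I$ has entropy $m\log2$ and satisfies $D(P_I\|Q)=J\log(5/4)$. Hence

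$$-\sum_bP(b)\log Q(b)=m\log2+J\log\tfrac54,$$

and the excess entropy tends to $J\log(5/4)-D(P\|Q)$.

Both $P$ and $Q$ are invariant under permutations of the coordinates. So $D(P\|Q)$ equals the relative entropy of the laws of $k=\sum_jb_j$, which are Binomial$(m,1/2)$ and Binomial$(J,1/5)$.

The probabilities of the first law are at most $m^{-1/2}$. For the second, we use the standard bound $\binom Jk\ge(2J)^{-1/2}e^{JH(k/J)}$, where $H$ is the binary entropy. We also bound the binary relative entropy by the $\chi^2$ divergence. The probability of $k$ is then at least

$$(2J)^{-1/2}\exp\Big(-\frac{25}{4J}(k-J/5)^2\Big).$$

Under the first law, $\mathsf E(k-J/5)^2\le(m+1)/4\le J/2$. Consequently

$$D(P\|Q)\le\frac12\log\frac{2J}m+\frac{25}8\le\frac12\log5+\frac{25}8<4.$$

Any sufficiently small $\delta$ gives the required density. ∎
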